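\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\head}[1]{\medskip\textsc{#1.}}
\begin{document}

\title{Nearly invariant statistics of shuffled data formats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Before files in a chunked format can be unshuffled, they must be grouped using statistics that are insensitive to chunk order. We ask how insensitive a statistic can be. Consider a uniformly random, noiseless file of $L$ symbols over an alphabet of size between $2$ and $L/2$, cut into $M\ge3$ chunks whose fixed lengths have greatest common divisor $1$. For every such list of lengths we determine, within a factor polynomial in $M$, the largest ratio of a statistic's variance given the symbol histogram to its variance under uniform shuffling. The answer is an explicit Diophantine expression. It also gives the inverse spectral gap of the relative block permutations on the whole group they generate. For fixed $M$ and most lengths, the ratio has order $L\log L$ if $M=3$ and order $L$ if $M\ge4$. In the latter case, every statistic within a constant factor of the optimum is approximately a function of the counts of substrings of bounded length.
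\end{abstract}

\begin{IEEEkeywords}
format reverse engineering, block permutations, invariant features, de Bruijn statistics, spectral gap
\end{IEEEkeywords}

\section{\label{sec:Intro}Introduction}

Formats built from type-length-value records or other chunks often leave the order of the chunks free. Huntsman \cite{Huntsman} formalized the resulting problem for reverse engineers: files arise from a template by permuting $M$ chunks of fixed lengths $L_1,\dots,L_M$, and must be returned to a common order. This presupposes that the corpus has been sorted into groups with a common template. For that step he suggests comparing byte distributions or de Bruijn statistics, i.e., counts of short substrings. A shuffle preserves the former and disturbs the latter only at chunk boundaries.

Neither choice uses the chunk lengths. An analyst who knew them might hope to do much better, since there are only $M!$ shuffles to guard against. Indeed, for $M=2$ the shuffles are rotations, and all the exact invariants of multireference alignment \cite{Bendory} are available. Our question is what replaces these for $M\ge3$: \emph{how nearly invariant can a statistic be, and which statistics come close?}

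We consider uniformly random templates of length $L=\sum_mL_m$ over $q$ symbols, with $2\le q\le L/2$. Chunk orders are uniform, there is no noise, and $\gcd(L_1,\dots,L_M)=1$. We rate a statistic by its variance across templates with the same histogram, divided by its variance across shuffles of one template.

Theorem 1 determines the best ratio for all such lengths, within a factor polynomial in $M$. Already for $M=3$ its order can be $L\log L$, $L^2$ or $L^3$. For fixed $M\ge4$ and most lengths its order is $L$, which a bigram statistic attains (Theorem 2). Knowing the lengths then gains only a constant factor. For the same lengths, Theorem 3 shows that every statistic with a ratio of order $L$ is approximately a function of de Bruijn statistics of bounded order.

In \S\ref{sec:Best} we find the best ratio, and in \S\ref{sec:DeBruijn} we describe the statistics that approach it. \S\ref{sec:Cards} relates the results and methods to work on card shuffling. The facts about block permutations that we need are proved in \S\ref{sec:Perm}.

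\section{\label{sec:Best}Near invariance}

\subsection{Problem}

Throughout, $M\ge3$, $\gcd(L_1,\dots,L_M)=1$ and $2\le q\le L/2$. Positions are elements of $\Z/L\Z$, represented in $[0,L)$. For $\sigma\in S_M$, let $g_\sigma\in S_L$ send each template position to its location when the chunks are listed in the order $\sigma$. This is the inverse of the coherent block permutation $\sigma^\circledcirc_{L_1,\dots,L_M}$ of \cite{Huntsman}. We call the $g_{\sigma'}g_\sigma^{-1}$ \emph{relative permutations}. They do not depend on the order of the template, so we take $L_1\ge\dots\ge L_M$. They generate a group $G$ that contains the alternating group $A_L$ (see \S\ref{sec:Perm}).

Let $X$ be uniform on $[q]^L$ and let $\sigma,\sigma'$ be uniform on $S_M$, all independent. For a statistic $F:[q]^L\to\mathbb{C}$, put
\begin{align*}
\E(F)&:=\mathbb{E}_X\operatorname{Var}_\sigma F(g_\sigma X),\\
\V_w(F)&:=\mathbb{E}\operatorname{Var}\big(F(X)\mid\text{cyclic $w$-gram counts of }X\big).
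\end{align*}
In particular, $\V_1$ conditions on the histogram. The problem is to find the least $\Theta$ such that $\V_1(F)\le\Theta\,\E(F)$ for all $F$.

Every file repeats a symbol, so its orbits under $A_L$ and $S_L$ agree. Hence the $G$-invariant statistics are the functions of the histogram, and $\V_1(F)$ is the squared distance from $F$ to them. The form $\E$ extends to any unitary representation of $S_L$ by
\[
\E(f):=\tfrac12\mathbb{E}\|g_{\sigma'}g_\sigma^{-1}f-f\|^2,
\]
and it is additive over orthogonal subrepresentations.

Write $\alpha_m:=L_m/L$, and let $\delta(t)$ be the distance from $t$ to $\Z$. For $0<h<L$, define
\begin{align*}
a_h&:=\textstyle\sum_{m}\delta(h\alpha_m)^2,\\
b_h&:=\textstyle\alpha_3\,\delta(h\alpha_2)^2+\alpha_2\sum_{m\ge3}\delta(h\alpha_m)^2.
\end{align*}
The gcd condition gives $a_h\ge L^{-2}$. Since $\delta(h\alpha_1)\le\sum_{m\ge2}\delta(h\alpha_m)$, we also have
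\begin{equation}\label{eq:ab}
\alpha_3a_h\le Mb_h.
\end{equation}
The answer will be expressed through
\[
H:=\sum_{0<h<L}1/a_h,\qquad Y:=\max_{0<h<L}1/b_h.
\]
For $1\le s\le L$, let $H_s\le H$ be the sum of the $\min(\lceil L/s\rceil,L-1)$ largest of the numbers $1/a_h$. Except in \S\ref{sec:DeBruijn}, $C$ denotes a positive quantity bounded by an absolute power of $M$, which may change between occurrences.

\subsection{Finding stable statistics}

Fix $\psi:[q]\to\mathbb{R}$ with mean $0$ and variance $1$. To a function $u$ on unordered pairs of positions, associate the \emph{quadratic statistic}
\[
F_u(X):=\textstyle\sum_{\{x,y\}}u(\{x,y\})\,\psi(X_x)\psi(X_y).
\]
The map $u\mapsto F_u$ is an equivariant isometry. Thus $\E(F_u)=\E(u)$ and $\V_1(F_u)=\|u-\bar u\|^2$, where $\bar u$ is the mean of $u$. If $u$ is supported on the $L$ cyclically adjacent pairs, then Cauchy--Schwarz and $L\ge4$ give $\|u-\bar u\|^2\ge\|u\|^2/3$. The indicator of these pairs has $\E(u)\le M$, so a bigram statistic shows that
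\begin{equation}\label{eq:bigram}
\Theta\ge L/(3M).
\end{equation}

\head{Lemma 1} Some quadratic statistic with $\V_1>0$ has $\V_1/\E\ge(H+Y)/C$.

\head{Proof} We first discount bigrams at positions where a cut is likely. Put
\[
\varphi(x):=\textstyle\sum_h(1-\cos(2\pi hx/L))/a_h.
\]
Let $u(\{x-1,x\}):=\varphi(x)$, with $u=0$ on other pairs. The mean of $\varphi$ is $H$, so $\|u-\bar u\|^2\ge LH^2/3$. Parseval's identity gives
\[
\|\varphi(\cdot+L_m)-\varphi\|^2=L\sum_h\frac{4\sin^2(\pi h\alpha_m)}{a_h^2}\le4\pi^2LH.
\]
So if $s$ is a signed sum of at most $M$ chunk lengths, then $\|\varphi(\cdot+s)-\varphi\|^2\le CLH$. As $\varphi(0)=0$, also $\varphi(s)^2\le CLH$.

A relative permutation $g$ translates each chunk by such a sum, and the boundaries before and after it are such sums. The first estimate bounds the contribution to $\|u\circ g-u\|^2$ of adjacent pairs inside a chunk. The second bounds that of the at most $2M$ pairs that are adjacent across a boundary before or after $g$. No other pair contributes. Thus $\E(u)\le CLH$, and the ratio is at least $H/C$.

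Next let $u(\{x,y\}):=\cos(2\pi h(x-y)/L)$. Its mean is $-1/(L-1)$ and its mean square is at least $1/3$, so $\|u-\bar u\|^2\ge\frac29\binom L2$. A relative permutation preserves $x-y$ within a chunk. If $x$ and $y$ lie in chunks $i<j$, it changes $x-y$ modulo $L$ by a signed sum of some of the $L_m$ with $m\ne i,j$. Therefore
\[
\E(u)\le CL^2\sum_{i<j}\alpha_i\alpha_j\sum_{m\ne i,j}\delta(h\alpha_m)^2\le CL^2b_h.
\]
In the last step we used $\alpha_j\le\alpha_2$ when $m\ge3$, and $\alpha_j\le\alpha_3$ together with \eqref{eq:ab} when $m\le2$. The best $h$ gives a ratio of at least $Y/C$. $\Box$

\subsection{\label{sec:Local}Localizing}

We now show that no statistic does substantially better. The \emph{level} of the irreducible representation of $S_L$ with diagram $\lambda$ is $k:=L-\max(\lambda_1,\lambda_1')$, where $\lambda'$ is the transpose. Let $V_k$ be the permutation representation on $k$-tuples of distinct positions. By the branching rule \cite{OV}, an irreducible of level $k$ embeds isometrically in $V_k$ if $\lambda_1\ge\lambda_1'$, and in $V_k\otimes\operatorname{sgn}$ otherwise. Fix a vector $f$ in such an embedded irreducible, with $k\ge1$.

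For a set $I$ of positions, let $\Pi_I$ be the projection onto the tuples that meet $I$. Define
\[
D(g):=\|gf-f\|,\qquad D_I(g):=\|\Pi_I(g^{-1}f-f)\|.
\]
The function $D$ is subadditive. Since $g\Pi_Ig^{-1}=\Pi_{gI}$, $\Pi_I\le\sum_{x\in I}\Pi_x$ and $\sum_x\Pi_x=k$, we have
\begin{gather}
D_I(gg')\le D_{g'I}(g)+D_I(g'),\label{eq:sub}\\
D_I(g)^2\le\sum_{x\in I}D_x(g)^2,\quad\sum_xD_x(g)^2=kD(g)^2.\label{eq:avg}
\end{gather}
Let $\pi$ be a permutation supported in $I$, and assume that it is even if the sign twist is present. Then $\pi-1=(\pi-1)\Pi_I=\Pi_I(\pi-1)$. As $D(g\pi g^{-1})=\|(\pi-1)g^{-1}f\|$, it follows that
\begin{equation}\label{eq:conj}
D(\pi)=D_I(\pi),\quad|D(g\pi g^{-1})-D(\pi)|\le2D_I(g).
\end{equation}

Let $r$ be the rotation $x\mapsto x+1$. For $i\ne j$, let $T_{ij}$ fix $[0,L_i)$ and rotate $[L_i,L)$ by $L_j$ modulo $L-L_i$. Lemma A in \S\ref{sec:Perm} gives
\begin{equation}\label{eq:gen}
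D(r^{L_j})^2,\ D(T_{ij})^2\le4M^2\E(f).
\end{equation}
Finally, put
\[
\Delta_s^2:=\frac sL(H_s+Y)\,\E(f).
\]
Because $a_h\le M/4$, we have $\E(f)\le C\Delta_s^2$.

A general rotation may be a long word in the relative permutations. The next lemma shows that it nevertheless moves $f$ very little on tuples meeting a small set.

\head{Lemma 2} Let $\ell$ be a positive integer with $k\ell\le L$. If $|I|\le3\ell$, then $D_I(r^t)\le C\Delta_{k\ell}$ for every $t$.

\head{Proof} By splitting $I$ into three sets we may assume that $|I|\le\ell$. Put $s:=k\ell$, and write $v_h$ for the component of a vector $v$ on which $r$ acts by $e^{2\pi ih/L}$. A tuple meets at most $s$ translates of $I$, and $\|\Pi_{I+t}v_h\|$ is independent of $t$. Hence $\|\Pi_Iv_h\|^2\le(s/L)\|v_h\|^2$.

If $v$ is a unit vector in the range of $\Pi_I$, then
\[
\|v_h\|^2=\langle v,\Pi_Iv_h\rangle\le\sqrt{s/L}\,\|v_h\|.
\]
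So the weights $\|v_h\|^2$ are at most $s/L$ and sum to $1$, which gives $\sum_{h\ne0}\|v_h\|^2/a_h\le(s/L)H_s$. On the other hand, $|\sin\pi t|\ge2\delta(t)$ and \eqref{eq:gen} give
\[
16\sum_{h\ne0}a_h\|f_h\|^2\le\sum_mD(r^{L_m})^2\le C\E(f).
\]
By Cauchy--Schwarz, $|\langle v,f-f_0\rangle|\le C\Delta_s$. Thus $\|\Pi_I(f-f_0)\|\le C\Delta_s$. Apply this to $I$ and to $I+t$, and use $rf_0=f_0$. $\Box$

\medskip
A \emph{window} of length $\ell$ is a cyclic interval $W_x:=[x,x+\ell)$.

\head{Lemma 3} Let $\ell\le L_M$, $k\ell\le L$ and $i\ne j$. Suppose that $\pi$ cyclically permutes $W_{x-L_j},W_x,W_{x+L_i}$ by translations and fixes all other positions. Then $D(\pi)\le C\Delta_{k\ell}$.

\head{Proof} By Lemma A, $\pi$ or $\pi^{-1}$ is conjugate by a rotation to $\pi_0:=T_{ij}^{-1}r^{-\ell}T_{ij}r^\ell$. By \eqref{eq:conj} and \eqref{eq:sub}, $D(\pi_0)$ is at most a sum of four terms $D_I(\cdot)$ with $|I|=3\ell$, one for each factor. Two are bounded by Lemma 2 and two by \eqref{eq:gen}. The conjugation costs a further $C\Delta_{k\ell}$, by \eqref{eq:conj} and Lemma 2. $\Box$

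\subsection{Finding $\Theta$}

\head{Lemma 4} Every $3$-cycle $\pi$ has $D(\pi)\le C\Delta_k$.

\head{Proof} The two $3$-cycles on a triple $\tau$ have the same value of $D$, which we denote by $D(\tau)$. Lemma 3 gives the bound for the triples $\tau_x:=\{x-L_j,x,x+L_i\}$.

Let $v_{ij}(n)$ be the least nonnegative residue of $nL_j$ modulo $L-L_i$. Suppose that $n^2\le C\alpha_iY$, and put $g:=T_{ij}^n$. By \eqref{eq:avg} and \eqref{eq:gen},
\[
\sum_{x\in[0,L_i)}D_{\tau_x}(g)^2\le3kn^2D(T_{ij})^2\le CL_i\Delta_k^2.
\]
By \eqref{eq:conj}, some $x\in[0,L_i)$ therefore has $D(g\tau_x)\le C\Delta_k$. By Lemma 2, all rotations of $g\tau_x$ obey such a bound as well. This triple contains $gx=x$ and $g(x+L_i)$, which differ by $v_{ij}(n)+L_i$ or $v_{ij}(n)+2L_i$ modulo $L$.

Let $\mathcal{F}$ be the rotation-invariant family of all triples obtained so far. Positions differing by some $L_m$ lie in a common member of $\mathcal{F}$. Positions differing by $v_{ij}(n)$ are joined by a chain of at most three members, where consecutive members of a chain intersect. By Lemma C, any two positions are joined by a chain of at most $C$ members. By Lemma B, every $3$-cycle is then a product of at most $C$ of the $3$-cycles on members of $\mathcal{F}$. $\Box$

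\head{Lemma 5} Every $f$ in an irreducible of level $k\ge1$ satisfies $\|f\|^2\le C(H_k+Y)\,\E(f)$.

\head{Proof} We sum $D(\pi)^2$ over all $3$-cycles. The sum is unaffected by a sign twist, so in evaluating it we may assume $\lambda_1\ge\lambda_1'$. The Jucys--Murphy elements $J_i=\sum_{j<i}(j\ i)$ satisfy $\sum_iJ_i^2=\binom L2+\sum_\pi\pi$. The left side acts as the sum of the squared contents $c(\square)$ of the boxes of $\lambda$, where content means column minus row \cite{OV}. Comparing with the trivial representation, we get
\[
\sum_\pi D(\pi)^2=2\Big(\sum_{i=0}^{L-1}i^2-\sum_{\square\in\lambda}c(\square)^2\Big)\|f\|^2.
\]
The first row cancels the terms with $i<\lambda_1$. Each of the other $k$ boxes has $|c(\square)|\le\min(k,\lambda_1-1)\le(L-1)/2$. Match these boxes with the $k$ remaining values of $i$. Every difference is nonnegative, and at least $k/4$ of these values have $i\ge3(L-1)/4$. So the sum is at least $\frac5{32}k(L-1)^2\|f\|^2$. By Lemma 4 it is at most $CL^3\Delta_k^2=CkL^2(H_k+Y)\E(f)$. $\Box$

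\medskip
Level $0$ consists of the trivial and sign representations. If $G=A_L$, both are $G$-invariant. If $G=S_L$, exactly half of the $g_\sigma$ are odd (see \S\ref{sec:Perm}), so $\E(f)=\|f\|^2$ in the sign representation; note also that $H\ge1$. Decomposing into irreducibles and combining Lemmas 1 and 5 proves the following.

\head{Theorem 1} There is an absolute constant $c$ such that whenever $M\ge3$, $\gcd(L_1,\dots,L_M)=1$ and $2\le q\le L/2$,
\[
M^{-c}(H+Y)\le\Theta\le M^c(H+Y).
\]
A quadratic statistic achieves the lower bound. The same bounds hold for the inverse spectral gap of the random walk on $G$ with steps $g_{\sigma'}g_\sigma^{-1}$. $\Box$

\subsection{Special and typical lengths}

For the lengths $(L-2,1,1)$ we have $Y=L^3/2$ and $H\asymp L^2$, so $\Theta\asymp L^3$. For $(n+1,n,n)$, both $a_h$ and $b_h$ are comparable to $\delta(hn/L)^2$, so $\Theta\asymp L^2$. Typical lengths allow much less invariance.

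Call the lengths \emph{$K$-regular} if
\[
L_M\ge L/K\quad\text{and}\quad\textstyle\sum_ha_h^{-5/4}\le KL.
\]
Then $M\le K$. H\"older's inequality gives $H_s\le(2L/s)^{1/5}(KL)^{4/5}$, and \eqref{eq:ab} gives $Y\le K^2(KL)^{4/5}$. Hence
\begin{equation}\label{eq:reg}
H_s+Y=O_K(Ls^{-1/5}),\qquad1\le s\le L.
\end{equation}

\head{Theorem 2} Fix $M\ge3$, and let $2\le q\le L/2$ and $K\ge1$. Draw the lengths uniformly from the compositions of $L$ into $M$ positive parts with gcd $1$, and sort them.
\begin{enumerate}
\item If $M=3$, then $\Theta=\Omega(L\log L)$ always, and $\Theta=O(K^2L\log L)$ with probability $1-O(1/K)$.
\item If $M\ge4$, then the lengths are $K$-regular with probability $1-O_M(1/K)$. In that case $\Theta\asymp_KL$.
\end{enumerate}

\head{Proof} At most a fraction $p^{-2}$ of the $\binom{L-1}{M-1}$ compositions have all parts divisible by a given prime $p$, and $\sum_pp^{-2}<1/2$. So, before sorting, the first $M-1$ lengths have density $O_M(1)$ with respect to the uniform law on $(\Z/L\Z)^{M-1}$. It follows by symmetry that $\mathbb{P}(\min_mL_m<L/K)=O_M(1/K)$.

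Under that uniform law, $(h\alpha_m)_{m<M}$ is uniform on a grid $(s^{-1}\Z/\Z)^{M-1}$. At most a fraction $(3\epsilon)^{M-1}$ of the grid is nonzero and within $\epsilon$ of zero in every coordinate. The gcd condition excludes the zero vector, so
\[
\mathbb{P}(a_h\le\epsilon^2)=O_M(\epsilon^{M-1}).
\]
For $M\ge4$ this gives $\mathbb{E}a_h^{-5/4}=O_M(1)$. Markov's inequality, \eqref{eq:bigram}, \eqref{eq:reg} and Theorem 1 prove the second claim. For $M=3$ it gives $\mathbb{E}H=O(L\log L)$, since $a_h\ge L^{-2}$. Also $Y\le3H/\alpha_3$, and the upper bound in the first claim follows.

For the lower bound, divide the torus into $s^2$ equal squares. One of them contains at least $L/s^2$ of the points $h(\alpha_2,\alpha_3)$, $0\le h<L$. Taking differences, at least $L/s^2-1$ nonzero $h$ have $a_h\le6/s^2$. With $s=\lfloor\sqrt{L/(j+1)}\rfloor$, we see that the $j$th smallest $a_h$ is at most $24(j+1)/L$. Thus $H=\Omega(L\log L)$. $\Box$

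\section{\label{sec:DeBruijn}De Bruijn statistics}

\subsection{Problem}

In this section the lengths are $K$-regular, and $C$ depends only on $K$. We want to describe every statistic whose ratio has the optimal order $L$. By Lemma 5 and \eqref{eq:reg}, such a statistic has little weight at high levels. At a low level it corresponds to functions on $k$-tuples. We shall show that these essentially see only the short distances within a tuple.

Let $f\in V_k$ lie in an irreducible of level $k\ge1$, with no sign twist, and keep the notation of \S\ref{sec:Local}.

\subsection{Swapping windows}

\head{Lemma 6} Suppose that $\ell\le L_M/4$ and $k\ell\le L^{5/6}$. If $\omega_{xy}$ swaps disjoint windows $W_x,W_y$ of length $\ell$ by translations, then $D(\omega_{xy})^2\le C(k\ell)^{4/5}\E(f)$.

\head{Proof} Put $\Delta^2:=(k\ell)^{4/5}\E(f)$, so that $\Delta_{k\ell}\le C\Delta$ by \eqref{eq:reg}. Let $J$ be the set of integers in $[L_M/2,L-L_M/2]$; it has at least $2L/3$ elements. Let $\eta(x,y)$ be either of
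\[
\eta_1(x,y):=\|\Pi_{W_x}\Pi_{W_y}f\|,\quad\eta_2(x,y):=D(\omega_{xy}).
\]
We first show that $\eta$ varies by at most $C\Delta$ over pairs whose offset $y-x$ lies in $J$.

If $g$ acts as a translation on each of the two windows, then
\[
|\eta(gx,gy)-\eta(x,y)|\le2D_{W_x\cup W_y}(g).
\]
This is the triangle inequality for $\eta_1$ and \eqref{eq:conj} for $\eta_2$. By Lemma 2, a rotation changes $\eta$ by at most $C\Delta$, so only the offset matters.

Call an integer $v$ a \emph{step} if, for some $i\ne j$ and $n^2\le CY$,
\[
v\equiv nL_j\pmod{L-L_i},\qquad|v|\le L-L_i-L_M.
\]
Let $v$ be a step and let $p,p+v\in J$. The $x\in[0,L_i)$ with $x+p,\,x+p+v\in[L_i,L)$ form an interval of size
\[
\min(L_i,\,p,\,p+v,\,L-p,\,L-p-v,\,L-L_i-|v|),
\]
which is at least $L_M/2$. At least $L_M/4$ windows $W_x$ fit in this interval. For each of them, $T_{ij}^n$ fixes $W_x$ and translates $W_{x+p}$ to $W_{x+p+v}$. By \eqref{eq:avg} and \eqref{eq:gen}, one of them has
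\[
D_{W_x\cup W_{x+p}}(T_{ij}^n)^2\le Ck\ell\,Y\E(f)/L_M\le C\Delta^2.
\]
Thus a step within $J$ changes $\eta$ by at most $C\Delta$.

Each $\pm L_j$ is a step. So is the least absolute residue of $nL_j$ modulo $L-L_i$, because $L-L_i\ge2L_M$. Since $L$ and $L-L_i$ are sums of chunk lengths, Lemma C writes the difference of any two elements of $J$ exactly as a sum of at most $C$ steps. Every step has $|v|\le L-2L_M$. Before taking one, use at most $K$ steps $\pm L_M$ to come within $L_M$ of the opposite end of $[L_M/2,L-L_M/2]$. This keeps the offset in $J$. At the end we differ from the target by a multiple of $L_M$, which at most $K$ more steps remove. The claim about $\eta$ follows.

Next, $\sum_{x,y}\eta_1(x,y)^2\le(k\ell)^2\|f\|^2$, and $\|f\|^2\le CL\E(f)$ by Lemma 5. So some pair with offset in $J$ has
\[
\eta_1^2\le C(k\ell)^2\E(f)/L\le C\Delta^2.
\]
Therefore $\eta_1\le C\Delta$ for all such pairs.

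Take $\pi$ as in Lemma 3. The offsets between its three windows lie in $J$. Let $W_x$ and $W_y=\pi W_x$ be two of them. The tuples meeting at least two of the three windows form an $\omega_{xy}$-invariant set, on which $f$ has norm at most $C\Delta$. On tuples meeting only $W_x$, the maps $\omega_{xy}$ and $\pi$ agree. Their images are the tuples meeting only $W_y$, which contribute equally to $D(\omega_{xy})^2$. All other tuples are fixed by $\omega_{xy}$. Hence
\[
D(\omega_{xy})^2\le2D(\pi)^2+C\Delta^2\le C\Delta^2,
\]
and so $\eta_2\le C\Delta$ for all offsets in $J$.

Finally, given any disjoint $W_x,W_y$, choose $t$ with $t-x,\,t-y\in J$ modulo $L$, and write $\omega_{xy}=\omega_{xt}\omega_{yt}\omega_{xt}$. $\Box$

\subsection{Moving clusters}

Fix a positive integer $d$. The \emph{shape} of a tuple $z$ records, for each $i,j$, the difference $z_i-z_j$ if these points are at cyclic distance at most $2d$, and otherwise only that they are not. Joining points at distance at most $2d$ splits $z$ into \emph{clusters}.

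\head{Lemma 7} Suppose that $2kd\le L_M/4$, $2k^2d\le L^{5/6}$ and $40k^3d\le L$. Let $f'$ be obtained by averaging $f$ over tuples of each shape. Then $\|f-f'\|^2\le Ck^4d^{-1/5}L\,\E(f)$.

\head{Proof} A cluster spans an arc $[x,x+s]$ with $s\le2d(k-1)$, and all other points of the tuple are more than $2d$ from this arc. A \emph{move} is an ordered pair $(z,z')$ of the same shape that differ by translating one cluster through a cyclic distance of at least $2kd$. Let $Q$ be the sum of $|f(z)-f(z')|^2$ over all moves.

Consider a move taking $[x,x+s]$ to $[y,y+s]$. Let $\ell\le2kd$ be the multiple of $d$ with $s+d\le\ell<s+2d$. For each $0\le t<d$, the windows $W_{x-t}$ and $W_{y-t}$ of length $\ell$ are disjoint. The first contains the cluster, and neither contains any other point of $z$. Their swap therefore takes $z$ to $z'$. There are at most $2kL^2$ swaps of the lengths in question, so Lemma 6 gives
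\begin{equation}\label{eq:Q}
dQ\le CkL^2(k^2d)^{4/5}\E(f).
\end{equation}

Now let $Z$ be the set of tuples of one shape, with $\kappa\le k$ clusters. Its elements are specified by the $\kappa$ left endpoints. Any endpoints at mutual distances exceeding $2kd$ are allowed, so $|Z|\ge L^\kappa/2$. Call $z,z'\in Z$ \emph{far} if each left endpoint of $z$ is more than $2kd$ from each left endpoint of $z'$. For each $z$, at most $5k^3dL^{\kappa-1}\le|Z|/4$ tuples are not far from it.

Put $S:=\sum_{z\in Z}|f(z)-f'(z)|^2$. The sum of $|f(z)-f(z')|^2$ over all ordered pairs in $Z$ is $2|Z|S$. Pairs that are not far contribute at most $|Z|S$, so far pairs contribute at least $|Z|S$. A far pair is joined by $\kappa$ moves, relocating the clusters in a fixed order, and each move is used by at most $L^{\kappa-1}$ pairs. By Cauchy--Schwarz, $|Z|S$ is at most $\kappa L^{\kappa-1}$ times the part of $Q$ coming from $Z$. Summing over shapes gives $\|f-f'\|^2\le2kQ/L$. Now apply \eqref{eq:Q}. $\Box$

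\head{Lemma 8} Let $\Phi$ be an $S_L$-equivariant linear map from $V_k$ to statistics, and let $2kd\le L$. If $f'\in V_k$ depends only on shape, then $\Phi f'$ is a function of the cyclic $2kd$-gram counts.

\head{Proof} The matrix entry of $\Phi$ at $(X,z)$ depends only on the $S_L$-orbit of this pair, hence only on the histogram and on $X_z:=(X_{z_1},\dots,X_{z_k})$. So it suffices to treat $\sum_zf'(z)1[X_z=\mathbf a]$ for each $\mathbf a\in[q]^k$.

Extend $f'$ by zero to tuples with repetitions. By inclusion--exclusion, it is a linear combination of products of indicators $1[z_i-z_j=e]$ with $|e|\le2d$. For each product, the sum over $z$ factors over the connected components of its constraints. Each factor is either zero or the number of cyclic occurrences in $X$ of a pattern, possibly with gaps, of length at most $2kd$. $\Box$

\head{Theorem 3} Suppose that $M\ge3$, that the lengths have gcd $1$ and are $K$-regular, and that $2\le q\le L/2$. Then every statistic $F$ satisfies
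\[
\V_w(F)\le C_K\,w^{-1/150}L\,\E(F),\qquad1\le w\le L.
\]

\head{Proof} Put $k_0:=\lfloor w^{1/30}\rfloor$. If $k_0<K$, the claim follows from $\V_w\le\V_1\le CL\E$. Otherwise put $d:=k_0^{21}$. Since $L\ge w\ge k_0^{30}$ and $k_0\ge K\ge3$, the hypotheses of Lemma 7 hold for all $1\le k\le k_0$, and $2kd\le w$.

Split the space of statistics into orthogonal irreducibles $U$, and write $F=\sum_UF_U$. In each $U$ we find a function $F_U'$ of the $w$-gram counts with
\[
\|F_U-F_U'\|^2\le Ck_0^{-1/5}L\,\E(F_U).
\]
Summing over $U$ will finish the proof.

If $U$ has level above $k_0$, take $F_U':=0$ and use Lemma 5 with \eqref{eq:reg}. By Young's rule, every diagram that occurs has at most $q\le L/2$ rows. So the remaining $U$ have $\lambda_1\ge\lambda_1'$. At level $0$, take $F_U':=F_U$. At level $1\le k\le k_0$, let $\iota:U\to V_k$ be an equivariant isometry and apply Lemma 7 to $f:=\iota F_U$. Take $F_U':=\iota^*f'$, which is a function of the $w$-gram counts by Lemma 8. Then $\|F_U-F_U'\|\le\|f-f'\|$, and $k^4d^{-1/5}\le k_0^{-1/5}$. $\Box$

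\medskip
In particular, suppose that $F$ has ratio at least $\epsilon L$. Then the $w$-gram counts explain all but a fraction $C_K\epsilon^{-1}w^{-1/150}$ of its variance beyond the histogram, uniformly in $L$ and $q$. We have not optimized the exponent.

\section{\label{sec:Cards}Card shuffling problems}

Theorem 1 can be read as a statement about cutting a deck into packets of prescribed sizes. The closest precedent is due to Angel, Peres and Wilson \cite{APW}, who found a Diophantine formula for the spectral gap of a single card in the overlapping cycles shuffle. Blumberg, Morris and Oberschelp \cite{BMO} treated the whole deck for that shuffle, with polylogarithmic losses in the mixing time. For our shuffles, Theorem 1 covers all representations and loses no factor depending on $L$. This precision is what separates three chunks from four.

Foris, Maga and Sipos \cite{FMS} study compositions of block permutations whose cut points are redrawn at each step, so that no arithmetic of the lengths enters. They give a polynomial lower bound on the gap. For walks generated by transpositions, one card determines the gap exactly \cite{CLR}. Our generators can move every card, and Theorem 1 shows that pairs of cards determine the gap within a factor polynomial in $M$. We know of no earlier counterpart to Theorem 3.

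Several ingredients come from elsewhere. Comparison with a conjugacy class goes back to Diaconis and Saloff-Coste \cite{DSC}; see \cite{HSZ} for $3$-cycles and \cite{Shang} for a content estimate like that in Lemma 5. The usual comparison pays for the squared length of a word representing a $3$-cycle, and the localization in \S\ref{sec:Local} is designed to avoid this cost. Producing small supports by commutators is standard for interval exchanges (see, e.g., \cite{Vorobets}). Finally, $H$ is, up to a factor polynomial in $M$, the mean hitting time of the walk on $\Z/L\Z$ with steps $\pm L_m$. Its role here was suggested by the relation between hitting times and the relaxation of lamplighter walks \cite{PR}.

Our results do not cover nonuniform templates or the randomized payload positions of \cite{Huntsman}.

\appendices

\section{\label{sec:Perm}Permutations}

\head{Lemma A} For $i\ne j$, both $r^{L_j}$ and $T_{ij}$ are relative permutations, and \eqref{eq:gen} holds in every unitary representation. For $1\le\ell\le L_M$, the commutator $T_{ij}^{-1}r^{-\ell}T_{ij}r^\ell$ cyclically permutes, by translations, the last $\ell$ positions of the arcs
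\[
[0,L_i),\quad[L_i,L-L_j),\quad[L-L_j,L),
\]
and fixes all other positions.

\head{Proof} We have $T_{ij}=g_{\sigma'}g_\sigma^{-1}$ for $\sigma=(i,*,j)$ and $\sigma'=(i,j,*)$, where $*$ is any order of the other chunks. Put $\bar f:=\mathbb{E}g_\sigma^{-1}f$ with $\sigma$ uniform on $S_M$, so that $\E(f)=\mathbb{E}\|g_\sigma^{-1}f-\bar f\|^2$. For the two orders above,
\[
D(T_{ij})^2\le2\|g_\sigma^{-1}f-\bar f\|^2+2\|g_{\sigma'}^{-1}f-\bar f\|^2.
\]
As $*$ varies, each order ranges over a fraction $1/(M(M-1))$ of $S_M$. Averaging gives the bound. For $r^{L_j}$, use $(*,j)$ and $(j,*)$.

The map $T_{ij}$ translates the three arcs and reverses their cyclic order, and each arc has length at least $\ell$. If $x$ is not among the last $\ell$ positions of its arc, then $T_{ij}(x+\ell)-\ell=T_{ij}x$. Otherwise $x+\ell$ is among the first $\ell$ positions of the next arc. Then $T_{ij}(x+\ell)-\ell$ is the corresponding one of the last $\ell$ positions in the image of the third arc. $\Box$

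\head{Lemma B} Suppose that any two positions are joined by a chain of at most $R$ triples from a family $\mathcal{F}$. Then every $3$-cycle is a product of $O(R)$ of the $3$-cycles on members of $\mathcal{F}$.

\head{Proof} Fix $\tau_0\in\mathcal{F}$ and distinct $x_1,x_2\in\tau_0$. Given $x\notin\tau_0$, take a shortest chain $\tau_0,\tau_1,\dots,\tau_n$ with $x\in\tau_n$. Then $n\le R$, and $\tau_2,\dots,\tau_n$ miss $\tau_0$. A product of fewer than $n$ of their $3$-cycles therefore fixes $x_1,x_2$ and takes some $y\in\tau_1\setminus\tau_0$ to $x$.

The $3$-cycles on $\tau_0$ and $\tau_1$ generate the alternating group on $\tau_0\cup\tau_1$, which has order at most $60$. So $(x_1\,x_2\,y)$ has bounded length, and its conjugate $(x_1\,x_2\,x)$ has length $O(R)$. A $3$-cycle on any triple $\tau$ lies in the alternating group on $\tau\cup\{x_1,x_2\}$. This group again has order at most $60$, and it is generated by cycles $(x_1\,x_2\,x)$. $\Box$

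\medskip
The gcd condition implies that $r\in G$ and that the triples $\{x-L_j,x,x+L_i\}$ connect all positions. Lemmas A and B thus give $G\supseteq A_L$. Exchanging adjacent chunks $i,j$ has sign $(-1)^{L_iL_j}$, so the sign of $g_\sigma$ is that of the permutation it induces on the chunks of odd length. Hence $G=A_L$ if exactly one length is odd. Otherwise $G=S_L$ and half of the $g_\sigma$ are odd.

\head{Lemma C} Every residue modulo $L$ can be written as
\[
\textstyle v_{32}(n_2)+\sum_{j\ge3}v_{2j}(n_j)+e_2L_2+e_3L_3
\]
with integers satisfying $n_2^2\le C\alpha_3Y$, $n_j^2\le C\alpha_2Y$ for $j\ge3$, and $|e_2|,|e_3|\le C$.

\head{Proof} Give $\mathbb{R}^{M-1}$ the squared norm $y_2^2/\alpha_3+\sum_{j\ge3}y_j^2/\alpha_2$. Let $\Lambda$ be the kernel of the surjection $y\mapsto\sum_{j\ge2}y_jL_j$ from $\Z^{M-1}$ to $\Z/L\Z$. Its dual is
\[
\Lambda^*=\Z^{M-1}+\Z(\alpha_2,\dots,\alpha_M).
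\]
A vector of $\Lambda^*$ that is not integral has squared dual norm at least $b_h\ge1/Y$ for some $h$. A nonzero integral one has squared dual norm at least $\alpha_3\ge b_1/2\ge1/(2Y)$.

The transference theorem \cite{Banaszczyk} states that in dimension $n$, the covering radius of a lattice times the length of a shortest nonzero dual vector is at most $n/2$. So every residue is $\sum_{j\ge2}y_jL_j$ for integers with $y_2^2\le C\alpha_3Y$ and $y_j^2\le C\alpha_2Y$ for $j\ge3$.

Put $c_2:=L_2/(L-L_3)$ and $c_j:=L_j/(L-L_2)$ for $j\ge3$. Modulo $L$,
\begin{align*}
v_{32}(n)&\equiv nL_2+\lfloor c_2n\rfloor L_3,\\
v_{2j}(n)&\equiv nL_j+\lfloor c_jn\rfloor L_2.
\end{align*}
Take $n_j:=y_j$ for $j\ge4$, and solve over $\mathbb{R}$ the system
\[
\textstyle n_2+c_3n_3=y_2-\sum_{j\ge4}c_jy_j,\qquad c_2n_2+n_3=y_3.
\]
As $c_2,c_3\le1/2$, its determinant $1-c_2c_3$ is at least $3/4$. We have $(1-c_2c_3)n_2=y_2-\sum_{j\ge3}c_jy_j$, and $c_j\le2\alpha_3$ for $j\ge3$. Therefore $n_2^2\le C\alpha_3Y$, and then $n_3^2\le C\alpha_2Y$. Round $n_2$ and $n_3$ toward zero. The rounding and the floors change the coefficients of $L_2$ and $L_3$ by $O(M)$, which $e_2$ and $e_3$ absorb. $\Box$

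\end{document}
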